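\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hd}{\mathcal{H}^{d-1}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Why Are Weighted Spectral Cuts Good?\\
A Short Proof of Density Cheeger-Buser using Shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A spectral cut splits a probability density in two by thresholding an eigenfunction. Chu, Miller and Walkington showed that, with suitable weights, this cut has a surface area to volume guarantee for every density on $\R^d$. The hard step is a Buser inequality, which they prove by mollifying a cut over balls of varying radius.

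We give a short geometric proof of their theorem. Given a cut, delete every point from which a short segment in a random direction is likely to hit the boundary. Little mass is deleted, and what remains of the two sides is well separated. A ratio of distance functions then has a small Rayleigh quotient.

With one more classical ingredient, the same argument improves their bound $\lambda_2=O(d(L+1)\Phi+d\Phi^2)$ to $\lambda_2=O(\sqrt d\,(L+1)\Phi+\Phi^2)$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Spectral clustering~\cite{SM00} divides a data set by thresholding an eigenvector of a graph Laplacian. When the data are many samples from a density $\rho$, the algorithm has a continuous counterpart that acts on the density itself~\cite{GS18}. One would like this \emph{spectral cut} to have nearly the smallest possible ratio of surface area to volume.

Chu, Miller and Walkington~\cite{CMW23} proved such a guarantee for all densities, with no continuity assumed. They weight both the eigenvalue problem and the surface area by a radius $R(x)$ within which $\rho$ is constant up to a bounded factor. Their theorem combines two inequalities. A Cheeger inequality turns a function of small Rayleigh quotient into a good cut, by a classical argument. A Buser inequality turns a good cut into a function of small Rayleigh quotient, and accounts for nearly all of their proof. In one dimension they also give a short proof of it, by splitting the line into three pieces. They ask whether localization can extend that proof to all dimensions, and whether it can improve the dependence on $d$.

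\medskip
\textbf{Our Contribution:} We prove their Buser inequality in every dimension by splitting $\R^d$ into three pieces. The proof has three short lemmas. It uses no mollifier, heat flow, covering argument or localization. Its only input about surfaces is that projecting a surface does not increase its area. We include the Cheeger half as well, so the spectral cut theorem is proved in full, and no result of~\cite{CMW23} is used. As a by-product, we improve the dependence on $d$.

\subsection{Road Map}

The rest of Section~\ref{sec:intro} contains definitions, theorem statements and past work. Section~\ref{sec:buser} is the complete proof of the Buser inequality. Section~\ref{sec:technique} compares it with the earlier proof, and Section~\ref{sec:conclusion} lists open questions.

Appendix~\ref{app:spectral} deduces the spectral cut theorem, and Appendix~\ref{app:cheeger} gives the classical proof of the Cheeger inequality. Appendix~\ref{app:sharper} proves the improved bound, on which nothing else depends.

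\subsection{Definitions}\label{sec:definitions}

Throughout, $\rho,R:\R^d\to[0,\infty)$ are Borel functions with $0<\int\rho<\infty$. We write $\mu$ for the measure $\rho(x)\,dx$, $\partial A$ for the topological boundary of $A$, and $\Hd$ for $(d-1)$-dimensional Hausdorff measure (counting measure if $d=1$).

\begin{defn}
For a measurable set $A\subset\R^d$, let
\[
P(A):=\int_{\partial A}R\rho\,d\Hd,\qquad V(A):=\min\bigl(\mu(A),\mu(A^c)\bigr).
\]
If $V(A)>0$, the \textbf{weighted isoperimetry} of $A$ is $\Phi(A):=P(A)/V(A)$. The \textbf{isoperimetric constant} $\Phi$ is the infimum of $\Phi(A)$ over these sets.
\end{defn}

\begin{defn}
A \textbf{test function} is a nonzero $u\in L^2(\mu)$ that is continuous and has a locally integrable weak gradient on some open set $U\supset\{R\rho>0\}$. Its \textbf{Rayleigh quotient} is
\[
Q(u):=\frac{\int_U R^2|\nabla u|^2\,d\mu}{\int u^2\,d\mu}.
\]
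The \textbf{fundamental eigenvalue} $\lambda_2$ is the infimum of $Q(u)$ over test functions with $\int u\,d\mu=0$. A minimizer is a \textbf{fundamental eigenfunction}.
\end{defn}

\begin{defn}
A \textbf{weighted spectral cut} is a set of least weighted isoperimetry among the threshold sets $\{u\ge t\}$ of a fundamental eigenfunction $u$.
\end{defn}

In the notation of~\cite{CMW23}, these are $\Phi_{\rho,R\rho}$, $\lambda_2^{\rho,R^2\rho}$ and the $(\rho,R^2\rho,R\rho)$ weighted spectral cut. That paper does not fix a class of test functions. Ours is wide enough to contain the eigenfunctions of discontinuous densities.\footnote{Under condition~\eqref{eq:H} below, $\{R\rho>0\}$ is open, and on it $\rho$ and $R$ are locally bounded above and away from zero. So weak solutions of $-\operatorname{div}(R^2\rho\nabla u)=\lambda\rho u$ are continuous there~\cite[Chapter~8]{GT01}. This explains the definition and is not used in the proofs.} All our proofs apply unchanged to any smaller class that contains the bounded Lipschitz functions.

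\subsection{Main Theorems: Spectral Cuts and Density Cheeger-Buser}\label{sec:theorems}

Our assumption on the weight $R$ is that, for some constants $L\ge0$ and $C\ge1$,
\begin{equation}\label{eq:H}
R\text{ is $L$-Lipschitz,}\qquad\text{and}\qquad \rho(x)\le C\rho(z)\ \text{ whenever }|z-x|<R(x).
\end{equation}
Both $\rho$ and $R$ may vanish, and $\rho$ may be discontinuous.

\begin{thm}[Weighted Spectral Cut]\label{thm:cut}
Assume~\eqref{eq:H}. Every weighted spectral cut $A$ satisfies
\[
\Phi\le\Phi(A)\le 56\sqrt{Cd(L+1)\Phi}+136\,C\sqrt d\;\Phi .
\]
\end{thm}

\begin{thm}[Density Cheeger-Buser]\label{thm:cb}
For all $\rho$ and $R$, the Cheeger inequality $\Phi^2/4\le\lambda_2$ holds. Under~\eqref{eq:H}, so does the Buser inequality
\[
\lambda_2\le 768\,Cd\,\bigl((L+1)\Phi+6C\Phi^2\bigr).
\]
\end{thm}

These are Theorems~1.6 and~1.7 of~\cite{CMW23}, with explicit constants. The hypothesis of their Theorem~1.6 implies~\eqref{eq:H} with the same $C$, and that of their Buser inequality implies~\eqref{eq:H} with $C=2$. The choice $R\equiv1$ gives their guarantee for unweighted spectral cuts.

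Changing one line of the proof gives a stronger bound.

\begin{thm}[Improved Dimension Dependence]\label{thm:sharper}
Under~\eqref{eq:H},
\[
\lambda_2\le 768\,C\bigl(\sqrt d\,(L+1)\Phi+6C\Phi^2\bigr),
\]
and every weighted spectral cut $A$ satisfies $\Phi(A)\le 56\,d^{1/4}\sqrt{C(L+1)\Phi}+136\,C\Phi$.
\end{thm}

\subsection{Past Work and Contributions}\label{sec:past}

\subsubsection{Buser Inequalities}

\textbf{For Probability Densities:} Chu, Miller, Walkington and Wang~\cite{CMWW20} used mollification with a varying radius to treat Lipschitz densities, where $R$ is proportional to $\rho$. The proof in~\cite{CMW23} extends that method to general $R$. We know of no other proof of Theorem~\ref{thm:cb} in all dimensions.

\textbf{For Manifolds:} The original inequalities are due to Cheeger~\cite{Che70} and Buser~\cite{Bus82}. Buser's geometric proof, simplified by Charalambous and Lu~\cite{CL22}, replaces a cut by a better behaved one and builds a test function from a distance. We follow this plan. Their estimates cover the manifold by balls and compare volumes at different radii, which costs a factor exponential in $d$. Ledoux~\cite{Led94} gave a short proof using the heat semigroup. It needs a lower curvature bound, which is not part of~\eqref{eq:H}.

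\subsubsection{Sources of Our Method}

\textbf{From Random Walks:} The closest argument to ours is the conductance analysis of the ball walk by Lov\'asz and Simonovits~\cite{LS93} and Kannan, Lov\'asz and Simonovits~\cite{KLS97}. There one discards the points likely to step across a cut, and the remaining two sets are far apart because nearby balls overlap. Lemma~\ref{lem:far} is this idea, including the factor $\sqrt d$. In those works an isoperimetric inequality then shows that the discarded set is heavy. We show instead that it is light.

\textbf{From Integral Geometry:} Bounding the chance that a random segment meets a surface by the area of the surface goes back to Buffon and Crofton. Kothari, Nayyeri, O'Donnell and Wu~\cite{KNOW14} use it to test surface area. Lemma~\ref{lem:light} is a weighted version for segments of varying length.

\textbf{From Spectral Theory:} Distance functions were used to bound $\lambda_2$ in terms of two separated sets by Gromov and Milman~\cite{GM83} and Alon and Milman~\cite{AM85}. Lemma~\ref{lem:test} is a weighted version of this. Three-way splits in fact determine the $\lambda_2$ of a graph up to constants~\cite{Sch18,MWW18}. The one-dimensional proof in~\cite{CMW23} uses such splits under the name \emph{Hardy splits}.

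Our contribution is the split in Definition~\ref{def:split}, which lets these three ideas work together when the radius varies from point to point.

\section{A simple proof of density Buser in $d$ dimensions}\label{sec:buser}

We want to widen the boundary of a cut into a gap of small mass. Deleting a neighborhood of the boundary fails, since a cloud of tiny bubbles has almost no area but a large neighborhood. Such a cloud casts almost no shadow, however. So we delete only the points that are often in the shadow of the boundary.

\subsection{Preliminaries: Shadows and Splits}

We use two standard facts. The first is that orthogonal projection does not increase area, even counted with multiplicity. For a unit vector $v$, a Borel set $E\subset\R^d$ and a Borel function $g\ge0$,
\begin{equation}\label{eq:proj}
\int_{v^\perp}\ \sum_{z\in E\cap(w+\R v)}g(z)\;dw\ \le\ \int_E g\,d\Hd .
\end{equation}
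For indicator functions $g$ this is~\cite[2.10.11]{Fed69} applied to the $1$-Lipschitz projection onto $v^\perp$. The general case follows by monotone convergence.

The second concerns the volume $\omega_d$ of the unit ball in $\R^d$, with $\omega_0=1$:
\begin{equation}\label{eq:ball}
\omega_{d-1}\le\sqrt d\;\omega_d .
\end{equation}
This is clear for $d=1$. For $d\ge2$, the unit ball contains a cylinder of height $2/\sqrt d$ and radius $\sqrt{1-1/d}$, and $(1-1/d)^{(d-1)/2}\ge e^{-1/2}>1/2$.

Now assume~\eqref{eq:H}, and fix a set $A$ with $V(A)>0$ and $P(A)<\infty$. For a parameter $0<\theta\le 1/(2L+2)$, let
\[
r:=\theta R,\qquad\text{so that $r\le R/2$ and $r$ is $\tfrac12$-Lipschitz.}
\]

\begin{defn}\label{def:split}
The \textbf{shadow} of $\partial A$ for a unit vector $v$ is
\[
S_v:=\bigl\{x:\ r(x)>0\text{ and the segment }[x,\,x+r(x)v]\text{ meets }\partial A\bigr\}.
\]
Let $v$ be uniformly random on the unit sphere. The \textbf{shadow split} of $\R^d$ consists of the sets
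\[
N:=\bigl\{x:\ \Pr\nolimits_v[x\in S_v]>1/3\bigr\},\qquad G_1:=A\setminus N,\qquad G_0:=A^c\setminus N.
\]
\end{defn}

These sets are measurable: since $\partial A$ is closed and $r$ is continuous, the pairs $(x,v)$ with $x\in S_v$ form the intersection of an open set and a closed set.

\subsection{Density Buser from Three Lemmas}

\begin{lem}[The Gap is Light]\label{lem:light}
$\mu(N)\le 6C\theta\,P(A)$.
\end{lem}

\begin{lem}[The Gap is Wide]\label{lem:far}
If $x_0\in G_0$ and $x_1\in G_1$, then $\min\bigl(r(x_0),r(x_1)\bigr)\le 3\sqrt d\,|x_0-x_1|$.
\end{lem}

\begin{lem}[Rayleigh Quotient Bound]\label{lem:test}
If $G_0$ and $G_1$ have positive mass, then
\[
\lambda_2\le\frac{32d}{\theta^2}\cdot\frac{\mu(N)}{\min\bigl(\mu(G_0),\mu(G_1)\bigr)} .
\]
\end{lem}

\begin{proof}[Proof (of the Buser inequality in Theorem~\ref{thm:cb})]
Choose $1/\theta=2(L+1)+12C\Phi(A)$. By Lemma~\ref{lem:light},
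\[
\mu(N)\le 6C\theta\,\Phi(A)V(A)\le V(A)/2 .
\]
So $G_0$ and $G_1$ each have mass at least $V(A)/2$, and Lemma~\ref{lem:test} gives
\[
\lambda_2\le\frac{32d}{\theta^2}\cdot 12C\theta\,\Phi(A)=768\,Cd\,\bigl((L+1)\Phi(A)+6C\Phi(A)^2\bigr).
\]
Take the infimum over $A$.
\end{proof}

\subsection{Proofs of the Lemmas}

\begin{proof}[Proof (of Lemma~\ref{lem:light})]
Fix $v$. If $x\in S_v$, there is a point $z\in\partial A$ on the segment $[x,x+r(x)v]$. Since $|z-x|\le r(x)<R(x)$, we have $\rho(x)\le C\rho(z)$ and $r(z)\ge r(x)/2>0$. In particular, $x$ lies on the segment $I_z:=[z-2r(z)v,\,z]$, which has length $2\theta R(z)$. So on each line $\ell$ parallel to $v$,
\[
\rho\,\one_{S_v}\ \le\ C\sum_{z\in\ell\cap\partial A,\ r(z)>0}\rho(z)\,\one_{I_z}.
\]
Integrate along $\ell$, then over all such lines, and apply~\eqref{eq:proj}:
\begin{equation}\label{eq:shadow}
\mu(S_v)\ \le\ 2C\theta\int_{v^\perp}\ \sum_{z\in\partial A\cap(w+\R v)}R(z)\rho(z)\;dw\ \le\ 2C\theta\,P(A).
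\end{equation}
By Markov's inequality and Fubini's theorem, $\mu(N)\le 3\,\E_v\,\mu(S_v)\le 6C\theta\,P(A)$.
\end{proof}

\begin{proof}[Proof (of Lemma~\ref{lem:far})]
Let $s=\min(r(x_0),r(x_1))$. We may assume $s>0$. Let $B_i$ be the ball of radius $s$ around $x_i$. Since $x_i\notin N$, at least two thirds of the radii of $B_i$ miss $\partial A$, and each such radius stays on the same side of the cut as $x_i$. By polar coordinates, $A$ fills at least two thirds of $B_1$ and at most one third of $B_0$. Therefore
\[
\tfrac13\,\omega_d s^d\ \le\ \vol(B_1\setminus B_0)\ \le\ \omega_{d-1}s^{d-1}|x_0-x_1| .
\]
The second inequality holds because each line parallel to $x_0-x_1$ meets $B_1\setminus B_0$ in length at most $|x_0-x_1|$. Now apply~\eqref{eq:ball}.
\end{proof}

\begin{proof}[Proof (of Lemma~\ref{lem:test})]
Take compact sets $K_0\subset G_0$ and $K_1\subset G_1$ of positive mass, and let
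\[
\delta_i(x):=\dist(x,K_i),\qquad D:=\delta_0+\delta_1,\qquad f:=\delta_0/D .
\]
Since $D\ge\dist(K_0,K_1)>0$, the function $f:\R^d\to[0,1]$ is Lipschitz. Almost everywhere,
\[
|\nabla f|=\frac{|\delta_1\nabla\delta_0-\delta_0\nabla\delta_1|}{D^2}\le\frac1D .
\]
Also $\nabla f=0$ almost everywhere on $K_0$ and $K_1$, where $f$ takes its extreme values $0$ and $1$.

Given any $x$, let $x_i$ be a nearest point of $K_i$. Then $|x_0-x_1|\le D(x)$, so by Lemma~\ref{lem:far} one of the two points has $r(x_i)\le3\sqrt d\,D(x)$. Hence
\[
r(x)\le r(x_i)+\tfrac12D(x)\le4\sqrt d\,D(x).
\]
Thus $R|\nabla f|\le4\sqrt d/\theta$ almost everywhere. Writing $c$ for the $\mu$-average of $f$, we get
\begin{align*}
\int R^2|\nabla f|^2\,d\mu&\le\frac{16d}{\theta^2}\,\mu\bigl(\R^d\setminus(K_0\cup K_1)\bigr),\\
\int(f-c)^2\,d\mu&\ge c^2\mu(K_0)+(1-c)^2\mu(K_1)\ge\tfrac12\min\bigl(\mu(K_0),\mu(K_1)\bigr).
\end{align*}
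The ratio of the left sides is $Q(f-c)\ge\lambda_2$. By inner regularity of $\mu$, we may let $\mu(K_i)$ tend to $\mu(G_i)$, which proves the lemma.
\end{proof}

\section{Technique: Shadows Compared with Mollification}\label{sec:technique}

The proof in~\cite[Appendix~D]{CMW23} averages $\one_A$ over a ball of radius $\theta R(x)$, and runs through ten lemmas and four claims. It bounds the gradient of this average in $L^\infty$, its gradient in $L^1$, and its distance from $\one_A$ in $L^1$. Because the radius varies, each derivative produces terms in $\nabla R$. The first bound needs an integration by parts. The other two need the Jacobian of $x\mapsto x-\theta R(x)y$, and an approximation argument to give meaning to $\nabla\one_A$.

The shadow split avoids these steps for two reasons. First, a segment that misses $\partial A$ still misses it when shortened. A point $x\notin N$ is therefore in the majority in \emph{every} ball around it of radius at most $r(x)$. Two such points can be compared using balls of equal radius, so the radius is never differentiated. Second, our test function is constant on each side of the gap. The single quantity $\mu(N)$ then controls both the numerator and the denominator of the Rayleigh quotient.

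The proof needs no smoothness of $A$, and it does not need an optimal cut to exist. The test function is Lipschitz on all of $\R^d$, even where $\rho$ or $R$ vanishes.

For $d=1$ and a cut at a point $a$ with $R(a)>0$, the set $N$ is an interval around $a$ of length comparable to $\theta R(a)$. So the shadow split extends the Hardy split of~\cite[Section~2]{CMW23} to all dimensions.

\section{Conclusion and Open Questions}\label{sec:conclusion}

The weighted spectral cut theorem follows from a three-way split of space and the classical Cheeger argument. This gives the simpler proof and the better dimension dependence that~\cite{CMW23} hoped to obtain from localization. We leave two questions open.

\textbf{A Dimension-Free Bound.} Can the remaining $\sqrt d$ in Theorem~\ref{thm:sharper} be removed by an equally short argument? It comes from Lemma~\ref{lem:far}, since balls of radius $s$ overlap substantially only when their centers are within $O(s/\sqrt d)$.

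\textbf{Shadows on Manifolds.} Definition~\ref{def:split} makes sense with geodesics in place of segments. If $R(x)$ also reflects the curvature near $x$, does it yield the weighted Buser inequality for general manifolds asked for in~\cite{CMW23}?

\appendix

\section{From Density Cheeger-Buser to Spectral Cuts}\label{app:spectral}

We use the following form of the Cheeger inequality, proved in Appendix~\ref{app:cheeger}. It does not require~\eqref{eq:H}.

\begin{lem}[Sweep Cut]\label{lem:sweep}
If $u$ is a test function with $\int u\,d\mu=0$, then some set $A_t:=\{u\ge t\}$ has $V(A_t)>0$ and $\Phi(A_t)\le2\sqrt{Q(u)}$.
\end{lem}

\begin{proof}[Proof (of Theorem~\ref{thm:cut})]
Lemma~\ref{lem:sweep}, applied to the eigenfunction defining $A$, gives $\Phi\le\Phi(A)\le2\sqrt{\lambda_2}$. Insert the Buser inequality and use $\sqrt{a+b}\le\sqrt a+\sqrt b$. The constants are $2\sqrt{768}<56$ and $2\sqrt{6\cdot768}<136$.
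\end{proof}

As in~\cite{CMW23}, the definition of a spectral cut presumes that the minimizers in it exist. If they do not, applying Lemma~\ref{lem:sweep} to near-minimizers of $Q$ gives the same bound up to an arbitrarily small additive error.

\section{Proof of the Density Cheeger Inequality}\label{app:cheeger}

This is Cheeger's argument~\cite{Che70}. The inequality $\Phi^2/4\le\lambda_2$ follows from Lemma~\ref{lem:sweep} by taking the infimum over $u$. To prove the lemma we use the coarea formula~\cite[Theorem~1.1]{MSZ03}: if $U$ is open, $u\in W^{1,1}_{\mathrm{loc}}(U)$ is continuous and $g\ge0$ is Borel, then
\[
\int_U g\,|\nabla u|\,dx=\int_\R\int_{U\cap\{u=t\}}g\,d\Hd\,dt .
\]

\begin{proof}[Proof (of Lemma~\ref{lem:sweep})]
Let $m$ be a $\mu$-median of $u$, and let $W:=\int(u-m)^2\,d\mu$. Since $u$ has mean zero, $0<\int u^2\,d\mu\le W<\infty$. We have $V(A_t)=\mu(u\ge t)$ for $t>m$, and $V(A_t)=\mu(u<t)$ for $t<m$. So by Fubini's theorem,
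\begin{equation}\label{eq:layer}
\int_\R 2|t-m|\,V(A_t)\,dt=W .
\end{equation}
Since $u$ is continuous on $U$ and $R\rho=0$ outside $U$, we have $P(A_t)\le p(t):=\int_{U\cap\{u=t\}}R\rho\,d\Hd$. The coarea formula and the Cauchy-Schwarz inequality give
\begin{equation}\label{eq:coarea}
\int_\R2|t-m|\,p(t)\,dt=2\int_U|u-m|\,R|\nabla u|\,d\mu\le2\sqrt{Q(u)}\;W .
\end{equation}
By~\eqref{eq:layer}, the thresholds $t$ with $V(A_t)>0$ form a set of positive measure. If all of them had $p(t)>2\sqrt{Q(u)}\,V(A_t)$, then~\eqref{eq:layer} would contradict~\eqref{eq:coarea}.
\end{proof}

\section{Improving the Dependence on Dimension}\label{app:sharper}

Inequality~\eqref{eq:proj} is wasteful for a random direction, which is nearly tangent to a given surface when $d$ is large. For $E$ and $g$ as in~\eqref{eq:proj},
\begin{equation}\label{eq:crofton}
\E_v\int_{v^\perp}\ \sum_{z\in E\cap(w+\R v)}g(z)\;dw\ \le\ \frac1{\sqrt d}\int_E g\,d\Hd .
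\end{equation}

This is classical, and we recall why. For $d=1$ it is~\eqref{eq:proj}. For $d\ge2$, by monotone convergence it suffices to treat $g=1$ and $\Hd(E)<\infty$. Such a set is the disjoint union of a rectifiable set and a purely unrectifiable set~\cite[Theorem~15.6]{Mat95}. By the Besicovitch-Federer theorem~\cite[Theorem~18.1]{Mat95}, the second part projects to a null set of $v^\perp$ for almost every $v$, so it contributes nothing. By Crofton's formula~\cite[3.2.26]{Fed69}, the first part contributes its $\Hd$ measure times $\E|v_1|$. Finally, $\E|v_1|\le(\E v_1^2)^{1/2}=1/\sqrt d$.

\begin{proof}[Proof (of Theorem~\ref{thm:sharper})]
Average the first inequality of~\eqref{eq:shadow} over $v$ and apply~\eqref{eq:crofton}. This improves Lemma~\ref{lem:light} to $\mu(N)\le6C\theta\,P(A)/\sqrt d$. Lemmas~\ref{lem:far} and~\ref{lem:test} do not involve $P(A)$. So the proof of the Buser inequality goes through with $\Phi(A)/\sqrt d$ in place of $\Phi(A)$, including in the choice of $\theta$. This gives the bound on $\lambda_2$. The bound on the spectral cut follows as in Appendix~\ref{app:spectral}.
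\end{proof}

\end{document}
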